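# The Price of Quantization Robustness: Optimal Trade-offs for Serving Every Bit-Width from One Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A federation of heterogeneous devices would like to keep one weight vector that each device rounds to its own bit-width. We determine what this costs for generic weights and quadratic losses in a randomly rotated basis. Cancelling the error of a quantizer with step $\Delta$ along $r$ of the $D$ directions forces a squared weight displacement of order $\Delta^2r^{3/2}/\sqrt D$. All higher precisions pay for this displacement, and the costs add over bit-widths. The lower bound holds for every procedure, whatever its running time. A polynomial-time algorithm matches it at all bit-widths simultaneously, up to an absolute constant and the error of a GPTQ model dedicated to each bit-width. In the basic case of one low bit-width and full precision we find the exact asymptotic trade-off curve. As consequences, robustness is free relative to GPTQ in sufficiently overparameterized models, while a Hessian spectrum $j^{-\alpha}$ with $1<\alpha<2$ forces the loss of a fraction $(2\alpha-2)/(2\alpha+1)$ of the range of bit-widths served. One-pass error feedback misses the optimum by a polynomial factor.

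## 1 Introduction

Federated learning ends with one global model, but the devices that run it support different numerical precisions. Gupta et al. [1] therefore proposed to train a single vector $w$ for the objective

$$\min_w\ \sum_{b\in B}F(Q_b(w)),\tag{1}$$

where $Q_b$ rounds every weight to $b$ bits and $B$ may include full precision. Their multi-bit quantization-aware training lost no full-precision accuracy with ResNet-20 on CIFAR-10, but lost about three points with the smaller LeNet-5. Their convergence theorem controls the gradient at the unquantized weights. It leaves open how small (1) can be made, and whether such losses are due to the training method or are unavoidable.

The same objective now underlies nested quantization of language models [2–5], where the loss against separately quantized models has been measured and named the *nesting cost* [4]. Its origin is simple. A good low-bit model rounds some weights to the farther grid point, so that the errors cancel along directions of high curvature. A device that rounds to nearest does this only if the shared weight has been moved across a rounding threshold. Devices with higher precision see that move as an error. To our knowledge, neither a lower bound on this cost over all procedures nor a provably optimal procedure was known.

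We settle the question in the quadratic model that is standard in the theory of weight quantization. Our contributions are the following.

- We characterize, up to absolute constants, the losses that one vector can attain simultaneously at all bit-widths, down to the error of dedicated GPTQ (Theorem 3.1). Each device class may have its own Hessian. The constants do not depend on the number of bit-widths.
- We attain the whole trade-off in polynomial time.
- We compute the exact asymptotic trade-off between one low bit-width and full precision for Hessians with outliers (Theorem 3.2).
- We determine the price of robustness for power-law spectra and spectra with outliers, and we separate the optimum from the error-feedback rules of [3–5] (Section 5).

## 2 Preliminaries

### 2.1 Federated Setting

Clients are grouped by the bit-width $b\in B\subseteq\{1,\dots,k\}\cup\{\infty\}$ that they support, with $\infty$ denoting full precision. The server holds a trained model $w^*\in\mathbb R^D$. Class $b$ measures deviation from it by

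$$F_b(w)=(w-w^*)^\top H_b(w-w^*),\qquad H_b=\mu_bI+UA_bU^\top .$$

Here $\mu_b\ge0$ is the bulk curvature, $A_b\succeq0$ carries the large eigenvalues, and $U$ is orthogonal. For a linear layer, the mean squared change of the output on the data of class $b$ is exactly a quadratic form in $w-w^*$. For a network, the quadratic form is the second-order model at a minimum.

Let $\lambda_{b,1}\ge\lambda_{b,2}\ge\cdots$ be the eigenvalues of $A_b$, and put

$$T_b(r)=\sum_{j>r}\lambda_{b,j},\qquad G_b=\frac1D\sum_j j\,\lambda_{b,j}.$$

The letters $c,C$ denote positive absolute constants that may change from line to line, and $\asymp$ means equality up to such constants.

### 2.2 Quantization Robustness

Let $\Delta_b=2^{-b}$. Our results hold for each of the two coordinatewise formats

$$Q_b^{\rm near}(x)=\Delta_b\big\lfloor x/\Delta_b+\tfrac12\big\rfloor,\qquad Q_b^{\rm pre}(x)=\Delta_b\big(\lfloor x/\Delta_b\rfloor+\tfrac12\big).$$

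The first is the rounding rule of [1, 2] with power-of-two steps. The second reads a prefix of the binary expansion [3]. We write $Q_b$ for either, and set $Q_\infty=\mathrm{id}$ and $\Delta_\infty=0$. A *threshold* is a discontinuity of $Q_b$.

We do not clip, but our algorithm preserves the integer part of every weight. For $w^*\in[0,1)^D$ it therefore uses $b$ bits per weight in the prefix format, and $2^b+1$ levels in the other.

A *procedure* is any measurable, possibly randomized, map from $w^*$, $U$ and $(A_b,\mu_b)_{b\in B}$ to a vector $w$. This includes every training method. Its losses are

$$\epsilon_b=\mathbb E\,F_b(Q_b(w)),\qquad b\in B.$$

## 3 An Optimal Framework for Quantization Robustness

Let $n=\lfloor c_0D\rfloor$ for a small absolute constant $c_0$. Give each finite $b\in B$ a *budget* $r_b\in\{0,\dots,n\}$. This is the number of top directions along which its rounding error will be cancelled. Set $r_b=0$ for all other $b$.

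**Coarse bit-widths.** The rounding error of $w^*$ has length about $\Delta_b\sqrt{r_b}$ in those directions. Changing one well-chosen rounding removes about $\Delta_b/\sqrt D$ of this length, so a fraction $f\approx\sqrt{r_b/D}$ of the roundings must change. The cheapest candidates lie within $f\Delta_b$ of a threshold. Moving them costs $fD\cdot(f\Delta_b)^2=\Delta_b^2r_b^{3/2}/\sqrt D$ in squared distance. We snap these weights onto their thresholds and then choose a side for each.

**Fine bit-widths.** Snapping creates an error in directions of high curvature, which higher precisions cannot afford. We postpone its correction until the level $p$ at which the step size reaches the typical displacement. From there on, each bit-plane cancels the high-curvature residual of the previous one. This happens inside cells that are already fixed, so no earlier decision is undone.

Algorithm 1 describes one trial. The constants $K,\theta$, the projections $\Pi_b$ onto directions of high curvature, and the sign-rounding routine ROUND are specified in Appendix A. Vectors indexed by a subset of the coordinates are extended by zero.

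> **Algorithm 1 (trial $t$).**
>
> 1. For $b\ge0$ set $N_b=2^{t+2}\sum_{a\le b}2^{b-a}r_a$ and $f_b=K\sqrt{N_b/D}$.
> 2. Let $p$ be the largest $b\ge0$ with $\sum_{a\le b}\Delta_a^2f_a^3\le\theta^3\Delta_b^2$. Set $\bar k=\max(p,k+1)+1$.
> 3. For $a=1,\dots,p$, let $S_a$ consist of the $i\notin S_1\cup\dots\cup S_{a-1}$ for which $w_i^*$ is closer than $f_a\Delta_a$ to an odd multiple of $\Delta_a$. Let $\bar w_i$ be that multiple. Fail unless $f_aD/8\le|S_a|\le4f_aD$. For coordinates in no $S_a$, set $\bar w_i=w_i^*$.
> 4. For $0\le b\le p$, define $g_b$ by $\frac{\Delta_b}2g_{b,i}=\bar w_i-w_i^*$ on $S_1\cup\dots\cup S_b$, and by $\frac{\Delta_b}2g_{b,i}=Q_b^{\rm pre}(\bar w_i)-w_i^*$ elsewhere. Set $z_0=g_0$.
> 5. For $b=1,\dots,\bar k$:
>    - If $b\le p$, set $y_b=g_b+\sum_{a<b}s_a$. Otherwise set $y_b=2z_{b-1}$ and $S_b=\{1,\dots,D\}$.
>    - Find $x_b\in[-\frac12,\frac12]^{S_b}$ with $\Pi_b(y_b+x_b)=0$. Fail if there is none.
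>    - Set $s_b=\mathrm{ROUND}(x_b)\in\{\pm1\}^{S_b}$ and $z_b=y_b+s_b$.
> 6. Return $w=w^*+\frac{\Delta_{\bar k}}2(y_{\bar k}+x_{\bar k})$.

We run the trials $t=0,1,\dots,\lfloor\log_2n\rfloor$ and return the first success. If all trials fail, or all budgets are zero, we return $w^*$. This takes $\mathrm{poly}(D,k)$ linear programs and linear-algebra operations.

**Optimality analysis.** We use three assumptions.

**Assumption 1 (Generic weights).** The coordinates of $w^*$ are independent, and their fractional parts have densities between $1/2$ and $2$.

**Assumption 2 (Random rotation).** $U$ is Haar distributed and independent of $w^*$.

**Assumption 3 (Bulk).** The matrices $A_b$ are deterministic, and $\operatorname{rank}\sum_bA_b\le n$.

Assumption 1 covers uniform weights on $[0,1)$, the shape that kurtosis regularization [6] encourages. Assumptions 1 and 2 both hold when independent $\mathcal N(0,\sigma^2)$ weights with $\sigma\ge1/3$ are randomly rotated before quantization, as in [9].

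Define

$$\Phi_b(r)=\Delta_b^2\big(\mu_bD+T_b(r_b)\big)+\mu_bD\sum_{a<b}\Delta_a^2\Big(\frac{r_a}D\Big)^{3/2}.$$

The first term is the rounding error that bit-width $b$ leaves uncancelled. The second is what the lower bit-widths impose on it.

**Theorem 3.1.** *Under Assumptions 1–3 the following hold.*

*(i) For every procedure there is a vector of budgets $r$ such that $\epsilon_b\ge c\,\Phi_b(r)$ for all $b\in B$.*

*(ii) For every vector of budgets $r$, the algorithm satisfies $\epsilon_b\le C\big(\Phi_b(r)+\Delta_b^2G_b\big)$ for all $b\in B$.*

The proof is in Appendix A. The extra term is not a cost of sharing: GPTQ [8] run for bit-width $b$ alone has loss at least $\Delta_b^2G_b/12$ (Proposition 5.3). Whatever losses any procedure attains, the algorithm attains them up to a constant factor and the loss of dedicated GPTQ.

If $G_b\le C\mu_bD$ for all finite $b\in B$, the extra term is absorbed. The theorem then gives the value of objective (1) for any weights $\pi_b\ge0$:

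$$\mathbb E\inf_w\sum_{b\in B}\pi_bF_b(Q_b(w))\asymp\sum_{a\in B}\Delta_a^2\min_{0\le r\le n}\Big[\pi_a\big(\mu_aD+T_a(r)\big)+\frac{r^{3/2}}{\sqrt D}\sum_{b\in B,\,b>a}\pi_b\mu_b\Big].$$

Each optimal budget is found by a one-dimensional scan.

The theorem also applies to a common, randomly rotated Hessian $H$ with arbitrary eigenvalues $\nu_1\ge\dots\ge\nu_D$. If $A$ keeps the top $n$ of them, then

$$\tfrac12(\nu_DI+UAU^\top)\preceq H\preceq\nu_{n+1}I+UAU^\top.\tag{2}$$

The only additional gap is the condition number $\nu_{n+1}/\nu_D$ of the bulk.

**The exact exchange rate.** Let $M=\mathbb E|\xi|^{3/2}=2^{3/4}\Gamma(5/4)/\sqrt\pi$ for a standard normal $\xi$, and let

$$\gamma=\frac1{3\cdot12^{3/2}M^2}=0.01084\ldots$$

We write $o_P$ and $O_P$ for orders in probability.

**Theorem 3.2.** *Fix a finite $b$ and $\rho\in[0,1)$. Let the weights be independent with uniform fractional parts. Let $P$ project onto an independent uniformly random subspace of dimension $m$, where $m\to\infty$ and $m/D\to0$. Every procedure with*

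$$\|P(Q_b(w)-w^*)\|^2\le(\rho^2+o_P(1))\,\frac{m\Delta_b^2}{12}$$

*satisfies*

$$\|w-w^*\|^2\ge\big(\gamma(1-\rho)^3-o_P(1)\big)\frac{\Delta_b^2m^{3/2}}{\sqrt D}.$$

*A polynomial-time procedure attains equality in both displays, and has $P(w-w^*)=0$ with probability tending to one.*

The proof is in Appendix B. Plain rounding corresponds to $\rho=1$. For $H=\mu I+\lambda P$, removing all but a vanishing fraction of the low-bit error along the outliers has a full-precision cost of $12\gamma(m/D)^{3/2}\approx0.13\,(m/D)^{3/2}$ times the unavoidable low-bit loss $\mu D\Delta_b^2/12$.

## 4 Related Work

**Quantization robustness.** Regularizers that make one model tolerate several quantizers were proposed in [6, 7], and [1] brought the problem to federated learning. Matryoshka quantization [2] trains nested integer models. MatGPTQ [3] computes them with one shared error-feedback state. Any-Rate [4] and NestMSQ [5] derive the per-step penalty of sharing that state, and keep one state per precision instead. Proposition 5.3(b) is a global form of their observation. These analyses compare particular encoders, whereas Theorem 3.1(i) covers all of them.

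**Theory for one bit-width.** Guarantees for error feedback after rotation go back to QuIP [9], and rate–distortion limits are studied in [10, 11]. DiscQuant [12] rounds almost all weights by moving in a subspace of low curvature. It is the closest precursor of our result for overparameterized models. These works do not require one vector to be accurate under several quantizers.

**Successive refinement and redundant expansions.** Gaussian sources are successively refinable when the decoders can be designed freely [13]. Here the hardware fixes the decoders, and the answer differs. Lemma A.1(b) is a form of Kashin's theorem [14], whose use in quantization is developed in [15]. ROUND combines it with the principle, familiar from Beck and Fiala [16], of protecting fewer constraints as fewer variables remain. Passing a residual to later digits is the idea of noise shaping [17]. The $3/2$-power law, its additivity over bit-widths, and snapping with postponed correction are, to our knowledge, new.

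## 5 Case Studies

**Setup.** This section is analytical, and its proofs are in Appendix C. The weights have uniform fractional parts. For a common Hessian, let $\mathrm{opt}_b=\mathbb E\inf_wF_b(Q_b(w))$ be the loss of the best dedicated model. For a set $B$ of finite bit-widths, define its *range* and its *price* by

$$\beta=\max B-\min B,\qquad\kappa(B)=\inf_{\text{procedures}}\ \max_{b\in B}\frac{\epsilon_b}{\mathrm{opt}_b}.$$

A factor of $4$ in loss corresponds to one bit.

### 5.1 Overparameterized Models

**Corollary 5.1.** *Suppose that the Hessians together have rank at most $c_0D$. Then one vector, computable in polynomial time, has zero full-precision loss and is within a constant factor of dedicated GPTQ at every bit-width.*

### 5.2 Models without Flat Directions

**Corollary 5.2.** *The following prices hold, and are attained up to constants in polynomial time.*

*(a) If $H$ has eigenvalues $j^{-\alpha}$ with $1<\alpha<2$, then, with constants depending on $\alpha$,*

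$$\kappa(B)\asymp\min\Big\{4^{\frac{2\alpha-2}{2\alpha+1}\beta},\ D^{\alpha-1}\Big\}.$$

*(b) If $H=\mu I+\lambda P$, where $P$ is a projection of rank $1\le m\le c_0D$ and $0<\lambda\le\mu D^2/m^2$, then*

$$\kappa(B)\asymp1+\min\Big\{4^\beta\Big(\frac mD\Big)^{3/2},\ \frac{\lambda m}{\mu D}\Big\}.$$

The second entry of each minimum is the price of plain rounding. The price depends on $B$ only through its range, so serving all intermediate bit-widths costs nothing more. For $\alpha=3/2$, one bit is lost for every four bits of range. With $m$ outliers, a range of $\frac34\log_2(D/m)$ bits has constant price.

### 5.3 Error Feedback

Fix an order of the coordinates. Call a procedure *one-pass* if $w_i$ depends only on the Hessians and $w_1^*,\dots,w_i^*$. Call it *shared-state* if $w_i-w_i^*$ depends only on the Hessians and $w_1^*,\dots,w_{i-1}^*$.

On a fixed grid without clipping, GPTQ is shared-state. So is MatGPTQ, because the binary expansion of its working weight gives the nearest point at every precision at once. A pass of per-precision feedback on the scalar grid [4, 5] is one-pass.

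**Proposition 5.3.**

*(a) Every shared-state procedure has $\epsilon_b\ge\Delta_b^2G_b/12$, even if $B=\{b\}$.*

*(b) For a common Hessian and $a<b$, every shared-state procedure has $\epsilon_a+\epsilon_b\ge\Delta_a^2\operatorname{tr}H/96$. In the setting of Corollary 5.2(a) it therefore pays at least order $D^{\alpha-1}$ for two adjacent bit-widths, although the optimal price is constant.*

*(c) In Corollary 5.2(b), take $\lambda=\mu D^2/m^2$ and two bit-widths with $\beta=\lfloor\frac34\log_2(D/m)\rfloor$. The optimal price is constant, but every one-pass procedure pays at least $c(D/m)^{1/3}$.*

## 6 Discussion

In this model, the cost of sharing weights is set by the bulk of the spectrum. Low bit-widths need the weights to move, and high bit-widths pay for the move at the bulk curvature. Robustness is thus free when the bulk is flat, and can be costly otherwise. This agrees qualitatively with the contrast between ResNet-20 and LeNet-5 in [1], although we prove nothing about those networks.

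The results have limits. They concern quadratic losses, weight quantization, power-of-two steps and Haar rotations. The constants in Theorem 3.1, including $c_0$, are not optimized. We do not characterize losses below $\Delta_b^2G_b$, and the two bounds separate when the bulk is badly conditioned. It also remains open whether local training with straight-through gradients can approach the optimal trade-off.

# Appendix

## A Optimality Analysis

### A.1 Notation and definitions

Fix a deterministic $n$-dimensional space $W^0$ containing the ranges of all $A_b$, and put $A_b=0$ for $b\notin B$. For each $b$, fix an orthonormal eigenbasis of $A_b$, ordered by decreasing eigenvalue, whose first $n$ vectors span $W^0$. Let $P_{b,j}$ project onto the image under $U$ of the span of its first $j$ vectors. Summation by parts gives

$$\|v\|_b^2:=v^\top UA_bU^\top v=\sum_{j\le n}(\lambda_{b,j}-\lambda_{b,j+1})\|P_{b,j}v\|^2.\tag{3}$$

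For a procedure with output $w$, write

$$u=w-w^*,\qquad e_b=Q_b(w^*)-w^*,\qquad v_b=Q_b(w)-w^*,\qquad d_b=v_b-e_b.$$

Assumption 1 gives $\mathbb Ee_{b,i}^2\ge\Delta_b^2/24$. Also $|v_{b,i}|\ge|e_{b,i}|$ and $|u_i|\le|v_{b,i}|+\Delta_b/2$. Hence

$$\mathbb E\|v_b\|^2\ge D\Delta_b^2/24,\qquad\mathbb E\|v_b\|^2\ge\mathbb E\|u\|^2/14.\tag{4}$$

For a set $S$ of coordinates, $v_S$ agrees with $v$ on $S$ and is zero elsewhere. We write $\|P\|_S$ for the operator norm of $P$ on vectors supported in $S$. We call $S$ *spreading* for a projection $P$ if, for every $v$, there is an $x$ supported in $S$ with

$$Px=Pv,\qquad\|x\|_\infty\le8\sqrt D\,\|Pv\|/|S|.$$

Such an $x$ is found by linear programming.

### A.2 Auxiliary lemmata

**Lemma A.1 (Random subspaces).** *Let $P$ project onto a uniformly random subspace of dimension $j\ge1$, and let $S$ be fixed and nonempty.*

*(a) With probability at least $1-2e^{-\tau^2}$, $\|P\|_S\le C(\sqrt{|S|}+\sqrt j+\tau)/\sqrt D$. For fixed $v\neq0$, the same bound with $|S|=1$ holds for $\|Pv\|/\|v\|$.*

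*(b) There is $c_1>0$ such that, if $j\le c_1|S|$, then $S$ is spreading with probability at least $1-Ce^{-c|S|}$.*

*(c) If $j\le|S|$, and $e$ is a fixed vector supported in $S$ with $\|e\|_\infty\le\Delta/2$, then $\mathbb E(Pe)_i^2\le4\Delta^2j|S|/D^2$ for every $i$.*

*Proof.* Write $P=VV^\top$, where $V$ is a uniformly random $D\times j$ matrix with orthonormal columns.

(a) For fixed unit vectors $x,y$ we have $\mathbb P(|\langle x,Vy\rangle|>s)\le2e^{-Ds^2/2}$. Take a union bound over $\frac14$-nets of sizes $9^{|S|}$ and $9^j$. The second claim follows by rotation invariance.

(b) For a fixed unit $y$, the vector $Vy$ has the law of $g/\|g\|$ with $g$ standard Gaussian. Outside probability $2e^{-c|S|}$ we have $\|g_S\|_1\ge|S|/2$ and $\|g\|\le2\sqrt D$. Then $\|(Vy)_S\|_1\ge|S|/(4\sqrt D)$.

By (a), outside probability $2e^{-|S|}$, the map $y\mapsto\|(Vy)_S\|_1$ is Lipschitz with constant $C|S|/\sqrt D$. A net of mesh $1/(8C)$ has at most $e^{C'j}$ points. For small $c_1$, a union bound gives $\|(Vy)_S\|_1\ge|S|/(8\sqrt D)$ for all unit $y$. The left side is the support function of $\{V^\top x:x\in[-1,1]^S\}$, so this convex set contains the ball of that radius.

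(c) Write $Pe=Xe+y^\perp$, with $X=\|Pe\|^2/\|e\|^2$ and $y^\perp\perp e$. The Beta variable $X$ has $\mathbb EX=j/D$ and $\mathbb EX^2\le3j^2/D^2$. Given $X$, the law of $y^\perp$ is rotation invariant in $e^\perp$. Thus

$$\mathbb E(Pe)_i^2\le\frac{3j^2\Delta^2}{4D^2}+\frac{j|S|\Delta^2}{4D(D-1)}.\qquad\square$$

**Lemma A.2 (ROUND).** *Let $P_j$ project onto the first $j$ columns of a Haar matrix, for $1\le j\le N$, and let $S$ be fixed and nonempty. There is a deterministic polynomial-time routine, using only $P_1,\dots,P_N$, that maps every $x\in[-\frac12,\frac12]^S$ to some $s\in\{\pm1\}^S$ with*

$$\|P_j(s-x)\|\le R_j\qquad(1\le j\le N).$$

*The random variables $R_j$ do not depend on $x$. They satisfy $\|R_j\|_{L^4}\le Cj/\sqrt D$ and $\mathbb P(R_j>Cj/\sqrt D)\le Ce^{-cj}$. Moreover, $R_N$ depends only on $P_N$ and $S$.*

*Proof.* Partition $S$ into blocks $I_0,\dots,I_L$, with $|I_l|=2^l$ for $l<L$ and $|I_L|\le2^L$. Put $j_l=\min(N,\lfloor c_22^l\rfloor)$ for a small constant $c_2\le c_1/2$, and put $P_0=0$.

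Call $l\ge1$ *good* if $I_{l-1}$ is spreading for $P_{j_l}$ and $\|P_{j_l}\|_{I_l}\le C_1\sqrt{2^l/D}$. Call all other indices *bad*, including $0$. By Lemma A.1, for a suitable absolute $C_1$, the index $l$ is bad with probability at most $Ce^{-c2^l}$.

Start from $x$ and process $l=L,\dots,0$. The current values on $I_l$ will lie in $[-1,1]$. Round them one at a time, each time choosing the sign that minimizes $\|P_{j_l}h\|$, where $h$ is the change made so far in this block. An unbiased random sign would increase the expected squared norm by at most the squared norm of the corresponding column of $P_{j_l}$. The greedy choice does at least as well. So at the end of the block,

$$\|P_{j_l}h\|^2\le j_l\|P_{j_l}\|_{I_l}^2.$$

If $l$ is good, add a vector $h'$ supported in $I_{l-1}$ with $P_{j_l}(h+h')=0$ and $\|h'\|_\infty\le16C_1\sqrt{c_2}$. For small $c_2$ this is at most $\frac12$, so the next block stays in $[-1,1]$.

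Fix $j$, and let $l^*$ be the largest index that is bad or has $j_l<j$. Steps $l>l^*$ do not change the image of the current vector under $P_j$. The remaining steps change only coordinates in $I_0\cup\dots\cup I_{l^*}$, each by at most $2$ in total. We may therefore take

$$R_j=X_{l^*},\qquad X_l=2\cdot2^{(l+1)/2}\,\|P_j\|_{I_0\cup\dots\cup I_l}.$$

For $j=N$, this involves only $P_N$ and $S$.

Let $l_0$ be the largest index with $j_l<j$, so that $2^{l_0}<j/c_2$. Then

$$R_j\le X_{l_0}+\sum_{l>l_0}X_l\mathbf 1\{l\text{ bad}\}.$$

By Lemma A.1(a), $X_{l_0}\le Cj/\sqrt D$, both in $L^4$ and outside probability $2e^{-j}$. For $l>l_0$ we have $j\le c_22^l$, and so $\|X_l\|_{L^8}\le C2^l/\sqrt D$. By Hölder's inequality the sum has $L^4$ norm at most $\sum_lC2^le^{-c2^l}/\sqrt D\le C/\sqrt D$. It vanishes outside probability $Ce^{-cj}$. $\square$

The next lemma is the core of the lower bound. It shows that one displacement cannot be reused to pay for several bit-widths.

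**Lemma A.3 (Cancellation costs displacement).** *Fix a set $S$. For each $a$ in a finite set of finite bit-widths, let $P_a$ be a uniformly random projection of rank $1\le r_a\le|S|$, independent of $w^*$. Put $y_a=P_a(e_a)_S$. If*

$$-\mathbb E\langle y_a,(d_a)_S\rangle\ge\tfrac12\mathbb E\|y_a\|^2\quad\text{for all }a,$$

*then $\mathbb E\|u\|^2\ge c|S|\sum_a\Delta_a^2(r_a/|S|)^{3/2}$.*

*Proof.* Let $\iota$ be an independent uniform element of $S$, and set

$$\omega=w^*_\iota,\qquad\xi_a=\frac{D\,y_{a,\iota}}{2\Delta_a\sqrt{r_a|S|}},\qquad\ell_a=\frac{\Delta_a}{96}\sqrt{\frac{r_a}{|S|}},\qquad\Sigma=\sum_a\frac{\ell_a^3}{\Delta_a}.$$

It suffices to prove $\mathbb Eu_\iota^2\ge c\Sigma$. Lemma A.1(c) gives $\mathbb E[\xi_a^2\mid\omega]\le1$. Since $\mathbb E\|y_a\|^2\ge r_a|S|\Delta_a^2/(24D)$, the hypothesis gives $\mathbb E|\xi_ad_{a,\iota}|\ge\ell_a$.

Let $t_a$ be the distance from $\omega$ to the thresholds of $Q_a$. Its density is at most $4/\Delta_a$. We have $|d_{a,\iota}|\le(\Delta_a+|u_\iota|)\mathbf 1\{|u_\iota|\ge t_a\}$, and hence

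$$|d_{a,\iota}|\le\Delta_a\mathbf 1\{t_a\le\ell_a/8\}+\frac{9|u_\iota|\Delta_a}{\max(\ell_a,t_a)}.$$

The first term contributes at most $\ell_a/2$ to $\mathbb E|\xi_ad_{a,\iota}|$. With $h_a=\ell_a\min(1,\ell_a/t_a)$, it follows that

$$\ell_a^3/\Delta_a\le18\,\mathbb E\big[|u_\iota||\xi_a|h_a\big].$$

Sum over $a$. The Cauchy–Schwarz inequality, followed by Minkowski's inequality conditionally on $\omega$, gives

$$\Sigma\le18\,\|u_\iota\|_{L^2}\Big\|\sum_ah_a\Big\|_{L^2}.\tag{5}$$

To bound the last factor, put $m_a=\max_{a'\ge a}2^{(a'-a)/4}\ell_{a'}$. Then $m_a\ge\ell_a$, and $m_a\ge2^{1/4}m_{a'}$ whenever $a<a'$. Also

$$\sum_a\frac{m_a^3}{\Delta_a}\le\sum_{a'}\frac{\ell_{a'}^3}{\Delta_{a'}}\sum_{a\le a'}2^{-(a'-a)/4}\le C\Sigma.$$

Let $\phi_a=\min(1,m_a/t_a)$ and $Z^2=\sum_am_a^2\phi_a^{3/2}$. Then

$$h_a\le m_a\phi_a\le\min\big(m_a,\ Z^{4/3}m_a^{-1/3}\big).$$

The $m_a$ are geometrically separated. Summing separately over $m_a\le Z$ and $m_a>Z$ gives $\sum_ah_a\le CZ$. Finally,

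$$\mathbb E\phi_a^{3/2}\le\frac4{\Delta_a}\int_0^\infty\min(1,m_a/t)^{3/2}\,dt=\frac{12m_a}{\Delta_a}.$$

Thus $\mathbb EZ^2\le C\Sigma$, and (5) proves the claim. $\square$

### A.3 Proof of Theorem 3.1(i)

For finite $a\in B$ let $\sigma_a^2=\mathbb E\|e_a\|^2/D\ge\Delta_a^2/24$, so that $\mathbb E\|P_{a,j}e_a\|^2=j\sigma_a^2$. Let $r_a$ be the largest $j\in\{0,\dots,n\}$ with $\mathbb E\|P_{a,j}v_a\|^2\le j\sigma_a^2/4$. By (3) and maximality,

$$\mathbb E\|v_a\|_a^2\ge\frac{\sigma_a^2}4\sum_{j>r_a}j(\lambda_{a,j}-\lambda_{a,j+1})\ge\frac{\Delta_a^2}{96}T_a(r_a).$$

If $r_a\ge1$, put $y_a=P_{a,r_a}e_a$. The Cauchy–Schwarz inequality gives

$$-\mathbb E\langle y_a,d_a\rangle=\mathbb E\|y_a\|^2-\mathbb E\langle y_a,P_{a,r_a}v_a\rangle\ge\tfrac12\mathbb E\|y_a\|^2.$$

Lemma A.3 with $S=\{1,\dots,D\}$ now yields $\mathbb E\|u\|^2\ge cD\sum_a\Delta_a^2(r_a/D)^{3/2}$. Since $\epsilon_b=\mu_b\mathbb E\|v_b\|^2+\mathbb E\|v_b\|_b^2$, the bounds (4) complete the proof. $\square$

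### A.4 Proof of Theorem 3.1(ii)

If all budgets vanish, then $w=w^*$ and $\epsilon_b\le\Delta_b^2\operatorname{tr}H_b/4\le\Phi_b(r)$. Otherwise $n\ge1$ and $p\le k+O(\log D)$. Fix a trial $t$.

We take $K\ge1$, $c_0\le\frac12$ and $\theta=\min(1/22,\sqrt{c_0})$, and fix $K$ and $c_0$ below. The definition of $p$ gives $f_a\le\theta\,4^{-(p-a)/3}$ for $a\le p$. Therefore

$$\sum_{a\le p}f_a\le\tfrac18,\qquad N_a\le n\quad(a\le p).$$

**The subspaces.** Put $n_b=N_b$ for $b\le p$, and $n_b=n$ for $b>p$. Choose deterministic nested spaces $E_b^0\subseteq W^0$ of dimension $n_b$, such that $E_b^0$ contains the first $\lfloor n_b/4\rfloor$ eigenvectors of both $A_b$ and $A_{b-1}$. This is possible because $N_{b-1}\le N_b/2$. Let $\Pi_b$ project onto $UE_b^0$, and let $\Pi$ project onto $UW^0$.

Order an orthonormal basis of $E_b^0$ so that, for each $j\le n_b/4$, the span of its first $2j$ vectors contains the first $j$ eigenvectors of both matrices. At level $b$, ROUND uses the image of this basis under $U$. Denote the bounds of Lemma A.2 by $R_{b,j}$. The sets $S_b$ depend only on $w^*$, so the lemma applies conditionally on $w^*$. A level $b\le p$ with $N_b=0$ has $S_b=\emptyset$ and $\Pi_b=0$, and requires no action.

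By construction,

$$\Pi_bz_b=\Pi_b(s_b-x_b).\tag{6}$$

For $b\le p$, let $\mathcal F_b$ be generated by $w^*$ and the restriction of $U$ to $E_b^0$. Everything computed through level $b$, including whether the trial has failed by then, is $\mathcal F_b$-measurable. Given $\mathcal F_b$, the matrix $U$ acts as a uniformly random isometry between the orthogonal complements of $E_b^0$ and $UE_b^0$. These have dimension at least $D/2$.

**The output has the intended roundings.** Put $q_b=w^*+\frac{\Delta_b}2z_b$ and $w'=\bar w+\frac{\Delta_p}2\sum_{a\le p}s_a$. Let $b\le p$, and let $i\in S_a$ with $a\le p$.

- If $a\le b$, then $\bar w_i\in\Delta_b\mathbb Z$, so $Q_b^{\rm pre}(w_i')=\bar w_i+s_{a,i}\Delta_b/2$.
- If $a>b$, then $\bar w_i$ is at distance at least $\Delta_p$ from $\Delta_b\mathbb Z$, so $Q_b^{\rm pre}(w_i')=Q_b^{\rm pre}(\bar w_i)$.

On the remaining coordinates $w_i'=\bar w_i$. Hence $q_b=Q_b^{\rm pre}(w')$ for $b\le p$.

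For $b>p$, the point $q_b=q_{b-1}+\frac{\Delta_b}2s_b$ is the centre of a dyadic subcell of the cell of $q_{b-1}$. The output $w=q_{\bar k-1}+\frac{\Delta_{\bar k}}2x_{\bar k}$ is interior to the cell of $q_{\bar k-1}$. Thus $Q_b^{\rm pre}(w)=q_b$ for $0\le b<\bar k$. Snapping crosses no integer, so the case $b=0$ shows that integer parts are preserved.

The identity $\lfloor x+\frac12\rfloor=\lfloor2x\rfloor-\lfloor x\rfloor$ gives $Q_b^{\rm near}=2Q_{b+1}^{\rm pre}-Q_b^{\rm pre}$. A successful trial therefore satisfies, for $b\le k$,

$$Q_b^{\rm pre}(w)-w^*=\tfrac{\Delta_b}2z_b,\qquad Q_b^{\rm near}(w)-w^*=\tfrac{\Delta_b}2(z_{b+1}-z_b),\qquad\Pi(w-w^*)=0.\tag{7}$$

**Sizes of the snapped sets.** Let $J_a\subset[0,1)$ be the set of points closer than $f_a\Delta_a$ to an odd multiple of $\Delta_a$. It is a union of equal intervals, of total length $f_a$.

Let $a'<a\le p$. The centre of an interval of $J_a$ is at distance at least $\Delta_a$ from every odd multiple of $\Delta_{a'}$. Since $f_a\le\frac12$, the interval can meet $J_{a'}$ only if its centre is within $2f_{a'}\Delta_{a'}$ of such a multiple. Each multiple has at most $4f_{a'}\Delta_{a'}/\Delta_a$ centres that close, and there are $\Delta_{a'}/\Delta_a$ centres per multiple. So at most a fraction $4\sum_{a'}f_{a'}\le\frac12$ of the intervals of $J_a$ meet an earlier set.

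Assumption 1 now gives $f_a/4\le\mathbb P(i\in S_a)\le2f_a$. If $N_a>0$, Chernoff's bound shows that step 3 fails at level $a$ with probability at most $2e^{-cf_aD}\le2e^{-cN_a}$.

If step 3 succeeds, then $\|\bar w-w^*\|^2\le4D\sum_{a\le p}\Delta_a^2f_a^3\le4\theta^3D\Delta_p^2$. Consequently,

$$\|g_b\|\le2\sqrt D,\qquad\|z_b\|\le3\sqrt D\qquad(b\le p).\tag{8}$$

**Feasibility at coarse levels.** Let $b\le p$ and $N_b>0$. Since $y_b=z_{b-1}+g_b-g_{b-1}$,

$$\|\Pi_by_b\|\le\|\Pi_{b-1}z_{b-1}\|+\|(\Pi_b-\Pi_{b-1})z_{b-1}\|+\|\Pi_b(g_b-g_{b-1})\|.$$

The first term is zero if $N_{b-1}=0$. Otherwise, by (6) and Lemma A.2, it is at most $CN_{b-1}/\sqrt D\le C\sqrt{N_b}$ outside probability $Ce^{-cN_{b-1}}$. For the other two terms use (8) and Lemma A.1(a), conditionally on $\mathcal F_{b-1}$ and on $w^*$ respectively. Each is at most $C\sqrt{N_b}$ outside probability $2e^{-N_b}$.

Thus $\|\Pi_by_b\|\le C_2\sqrt{N_b}$, where $C_2$ does not depend on $K$ or $c_0$. Take $K=\max(1,8/c_1,128C_2)$. Then $|S_b|\ge K\sqrt{N_bD}/8\ge N_b/c_1$, so $S_b$ is spreading for $\Pi_b$ outside probability $Ce^{-cN_b}$. This gives a solution with $\|x_b\|_\infty\le64C_2/K\le\frac12$.

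**Feasibility at fine levels.** Split $\Pi z_p=\Pi_pz_p+(\Pi-\Pi_p)z_p$. The same argument gives $\|\Pi z_p\|\le C_3\sqrt n$ outside probability $2e^{-n}+Ce^{-cN_p}\mathbf 1\{N_p>0\}$.

For $b>p$, the variable $R_{b,n}$ depends only on $\Pi$, so it is the same for all such $b$. Outside a single event of probability $Ce^{-cn}$, it is at most $C_3\sqrt n$ and the full coordinate set is spreading for $\Pi$, provided $c_0\le c_1$. The constant $C_3$ does not depend on $c_0$. Choose $c_0$ so that also $16C_3\sqrt{c_0}\le\frac12$.

Then $\|\Pi z_{b-1}\|\le C_3\sqrt n$ makes level $b$ feasible, and (6) gives $\|\Pi z_b\|\le C_3\sqrt n$. By induction, all fine levels are feasible.

The nonzero $N_b$ are at least $2^t$ and at least double at each level, and $n\ge2^t$. Summing the failure probabilities gives

$$\mathbb P(\text{trial }t\text{ fails})\le Ce^{-c2^t}.\tag{9}$$

**Bounding the error along $A_b$.** Fix a finite $b\in B$ and $b'\in\{b,b+1\}$. Set $z=z_{b'}$, or $z=0$ if the trial has failed by level $b'$. Split $z=\Pi_{b'}z+z^\perp$.

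If $n_{b'}=0$, the first part vanishes. Otherwise, by (6) and the choice of basis, $\|P_{b,j}\Pi_{b'}z\|$ is at most $R_{b',2j}$ when $j\le n_{b'}/4$, and at most $R_{b',n_{b'}}$ for larger $j$. In both cases its $L^4$ norm is at most $Cj/\sqrt D$. By (3),

$$\big\|\,\|\Pi_{b'}z\|_b^2\,\big\|_{L^2}\le\frac CD\sum_jj^2(\lambda_{b,j}-\lambda_{b,j+1})\le CG_b.$$

If $b'>p$, then $\|z^\perp\|_b=0$. If $b'\le p$, then given $\mathcal F_{b'}$ the vector $U^\top z^\perp$ is uniform on a sphere of radius at most $3\sqrt D$ in $(E_{b'}^0)^\perp$. It is orthogonal to the first $N_{b'}/4\ge r_b$ eigenvectors of $A_b$. Its inner product with each other eigenvector has $L^4$ norm at most $C$. Hence $\big\|\,\|z^\perp\|_b^2\,\big\|_{L^2}\le CT_b(r_b)$.

By (7), in either format,

$$\big\|\,\|v_b\|_b^2\,\mathbf 1\{\text{success}\}\big\|_{L^2}\le C\Delta_b^2\big(T_b(r_b)+G_b\big).\tag{10}$$

For $b=\infty$ the left side is zero, again by (7).

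**Bounding the bulk error.** The output lies in the cell of $q_p$. So (8) gives $\|u\|\le2\Delta_p\sqrt D$, and $\|v_b\|^2\le CD(\Delta_p^2+\Delta_b^2)$.

If $b\le p$, then $\Delta_p\le\Delta_b$. Suppose $b>p$. We have

$$\Delta_a^{4/3}N_a=2^{t+2}\sum_{a'\le a}2^{-(a-a')/3}\Delta_{a'}^{4/3}r_{a'}.$$

The maximality of $p$ and Young's convolution inequality in $\ell^{3/2}$ give

$$\Delta_p^2<4\theta^{-3}\sum_{a\le p+1}\Delta_a^2f_a^3\le C2^{3t/2}\sum_{a\le p+1}\Delta_a^2(r_a/D)^{3/2}.$$

Here $p+1\le b$, and a term with $a=b$ is at most $\Delta_b^2$. In all cases, on success,

$$\mu_b\|v_b\|^2\le C2^{3t/2}\Phi_b(r).\tag{11}$$

**Combining the trials.** Trial $t\ge1$ is used only if trial $t-1$ fails. By (9)–(11) and the Cauchy–Schwarz inequality, the successful trials contribute at most

$$C\big(\Phi_b(r)+\Delta_b^2G_b\big)\sum_{t\ge0}2^{3t/2}e^{-c2^t}$$

to $\epsilon_b$, and the series converges.

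All trials fail with probability at most $Ce^{-cn}\le C/D^2$. In that case $w=w^*$, and the loss is at most $\Delta_b^2D(\mu_b+\lambda_{b,1})/4$. Since $\lambda_{b,1}\le DG_b$, this contribution is also within the claimed bound. $\square$

## B Proof of Theorem 3.2

Rescale so that $\Delta_b=1$, and drop the index $b$. Put $y=Pe$, $g=\sqrt D\,y/\|y\|$ and

$$\Theta=\sqrt{mD/12},\qquad\vartheta=\frac{(1-\rho)\Theta}{MD}.$$

Then $\vartheta\to0$ and $\vartheta D\to\infty$. The claimed cost equals $M\vartheta^3D/3$. We have $\|e\|^2=(1+o_P(1))D/12$ and $\langle g,e\rangle=\sqrt D\|y\|=(1+o_P(1))\Theta$.

**A Gaussian coupling.** Given $w^*$, the component of $y$ orthogonal to $e$ has a uniformly random direction $\hat y\in e^\perp$. Draw independent variables $\chi\sim\chi_{D-1}$ and $\zeta\sim\mathcal N(0,1)$. Then $\xi=\chi\hat y+\zeta e/\|e\|$ is a standard Gaussian vector independent of $w^*$. We can write $g=a_1\xi+a_2e$, where

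$$a_1=\frac{\sqrt D}\chi\sqrt{1-\frac{\|y\|^2}{\|e\|^2}}=1+o_P(1),\qquad a_2=\frac{\sqrt D\|y\|}{\|e\|^2}-\frac{a_1\zeta}{\|e\|}=o_P(1).$$

So whenever $\|d\|_1=O_P(\vartheta D)$,

$$\langle g,e+d\rangle=(1+o_P(1))\Theta+a_1\langle\xi,d\rangle.\tag{12}$$

Let $\tau_i$ be the distance from $w_i^*$ to the first threshold in the direction $-\operatorname{sign}\xi_i$. The pairs $(\tau_i,\xi_i)$ are i.i.d., with $\tau_i$ uniform on $[0,1]$ and independent of $\xi_i$. Let $J=\{i:\tau_i<\vartheta|\xi_i|^{1/2}\}$. Since $\vartheta D\to\infty$, Chebyshev's inequality gives

$$\sum_J|\xi_i|=(1+o_P(1))M\vartheta D,\qquad\sum_J\tau_i^2=(1+o_P(1))\frac{M\vartheta^3D}3,\qquad\sum_J(1+\xi_i^2)=O_P(\vartheta D).\tag{13}$$

**Lower bound.** Since $M<3$, we may restrict to the event $\|u\|^2\le\vartheta^3D$. Let $t_i$ be the distance from $w_i^*$ to the nearest threshold. The $d_i$ are integers, and $d_i\ne0$ implies $|u_i|\ge t_i+|d_i|-1$. Hence

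$$|d_i|\le\mathbf 1\{t_i\le\vartheta\}+u_i^2/\vartheta^2+u_i^2,$$

so $\|d\|_1=O_P(\vartheta D)$. By hypothesis, $\langle g,e+d\rangle\le\sqrt D\|P(e+d)\|\le(\rho+o_P(1))\Theta$. Then (12) gives

$$-\langle\xi,d\rangle\ge(1-o_P(1))M\vartheta D.$$

If $\xi_id_i<0$ and $|d_i|=1+h$, then $u_i^2\ge\tau_i^2+h^2$. Maximizing over $h$ shows that, for every $i$,

$$-\vartheta^2\xi_id_i-u_i^2\le(\vartheta^2|\xi_i|-\tau_i^2)_++\vartheta^4\xi_i^2/4.$$

By (13), the right sides sum to $(\frac23+o_P(1))M\vartheta^3D$. Therefore $\|u\|^2\ge(\frac13-o_P(1))M\vartheta^3D$.

**Upper bound.** Move each $i\in J$ by $\tau_i+\vartheta^{3/2}$ in the direction $-\operatorname{sign}\xi_i$, and call this displacement $u^0$. Then $d=-\operatorname{sign}(\xi)_J$. By (12) and (13),

$$\|u^0\|^2=(\tfrac13+o_P(1))M\vartheta^3D,\qquad\langle g,e+d\rangle=(\rho+o_P(1))\Theta.$$

Given $(w^*,y,\chi,\zeta)$, the vectors $d$ and $u^0$ are fixed. Moreover $P=gg^\top/D+P'$, where $P'$ is a uniformly random projection of rank $m-1$ in $\{e,y\}^\perp$. So $\|P'd\|^2=O_P(m|J|/D)=o_P(m)$, and

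$$\|P(e+d)\|^2=(\rho^2+o_P(1))\,m/12.$$

In the same way,

$$\|Pu^0\|^2\le\big(\|g_J\|^2/D+O_P(m/D)\big)\|u^0\|^2=O_P(\vartheta^4D).$$

The set $S=\{i:t_i\ge\frac14\}$ is independent of $P$ and has $(\frac12+o_P(1))D$ elements. By Lemma A.1(b), with probability tending to one there is an $x$ supported in $S$ with $Px=-Pu^0$ and $\|x\|_\infty=O_P(\vartheta^2)$.

On $S$, every coordinate of $w^*+u^0$ is at distance at least $\vartheta^{3/2}$ from the thresholds. With probability tending to one, adding $x$ thus changes no rounding. Also $\|x\|^2=o_P(\vartheta^3D)$. The vector $w=w^*+u^0+x$ has all the claimed properties. $\square$

## C Proofs for the Case Studies

**Corollary 5.1.** Apply Theorem 3.1(ii) with $\mu_b=0$ and all budgets equal to $n$. Then $\Phi_b(r)=0$. Compare with Proposition 5.3(a). $\square$

**Corollary 5.2.** In case (a), inequality (2) lets us replace $H$ by $\mu I+UAU^\top$, with $\mu=D^{-\alpha}$ and $\lambda_j=j^{-\alpha}$ for $j\le n$. In both cases $G\le C\mu D$; case (a) uses $\alpha<2$ here. Theorem 3.1 with one bit-width gives $\mathrm{opt}_b\asymp\Delta_b^2\mu D$.

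Apply part (i) at $\min B$ and $\max B$, and part (ii) with all budgets equal. This gives

$$\kappa(B)\asymp1+\min_{0\le r\le n}\Big[\frac{T(r)}{\mu D}+4^\beta\Big(\frac rD\Big)^{3/2}\Big].$$

In case (a), $1+T(r)/(\mu D)\asymp(D/(r+1))^{\alpha-1}$. The choice $r=0$ gives $D^{\alpha-1}$. For $r\ge1$, the two terms balance at $r/D\asymp4^{-2\beta/(2\alpha+1)}$, where they have the order of the first entry of the stated minimum. The choice $r=\lfloor c_0D\,4^{-2\beta/(2\alpha+1)}\rfloor$ attains that order.

In case (b), $T(r)=\lambda(m-r)_+$. The lower bound follows by separating $r\le m/2$ from $r>m/2$. The upper bound follows from $r\in\{0,m\}$. $\square$

**Proposition 5.3.** For a shared-state procedure, the fractional part of $w_i$ is uniform given the Hessians and the earlier weights.

(a) Let $\eta_i$ be the squared distance of column $i$ of $H_b^{1/2}$ from the span of the later columns. Gram–Schmidt orthogonalization from the last column gives

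$$v^\top H_bv=\sum_i\eta_i\Big(v_i+\sum_{l<i}c_{il}v_l\Big)^2,$$

with coefficients $c_{il}$ depending only on $H_b$. Each $v_{b,i}$ has conditional variance $\Delta_b^2/12$, so $\epsilon_b\ge\frac{\Delta_b^2}{12}\sum_i\mathbb E\eta_i$.

By the Eckart–Young theorem, the squared distances of the first $i$ columns from the span of the last $D-i$ sum to at least $T_b(D-i)$. These distances are exchangeable, so $\mathbb E\eta_i\ge T_b(D-i)/D$. Summing over $i$ gives $\sum_i\mathbb E\eta_i\ge G_b$.

(b) Given $H$, the coordinates of $v_a-v_b=Q_a(w)-Q_b(w)$ are independent and centred. By the triangle inequality in $L^2$, their variance is at least $(\Delta_a-\Delta_b)^2/12\ge\Delta_a^2/48$. Hence

$$2(\epsilon_a+\epsilon_b)\ge\mathbb E\,(v_a-v_b)^\top H(v_a-v_b)\ge\Delta_a^2\operatorname{tr}H/48.$$

(c) Corollary 5.2(b) shows that the optimal price is constant. Let $B=\{a,b\}$ with $a<b$. Suppose a one-pass procedure has $\epsilon_a\le\kappa\Delta_a^2\mu D$ and $\epsilon_b\le\kappa\Delta_b^2\mu D$ for some $\kappa\ge1$. Then $\mathbb E\|Pv_a\|^2\le\kappa\Delta_a^2m^2/D$.

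If $48\kappa m>D$, we are done. Otherwise let $S$ be the last $\lceil48\kappa m\rceil$ coordinates, and put $y=P(e_a)_S$. Then

$$\mathbb E\|y\|^2=\frac{m|S|\Delta_a^2}{12D}\ge4\,\mathbb E\|Pv_a\|^2.$$

The vector $(e_a)_S$ is centred, and it is independent of $P$ and the earlier outputs. So $\mathbb E\langle y,(v_a)_{S^c}\rangle=0$, and

$$-\mathbb E\langle y,(d_a)_S\rangle=\mathbb E\|y\|^2-\mathbb E\langle y,Pv_a\rangle\ge\tfrac12\mathbb E\|y\|^2.$$

Lemma A.3 gives $\mathbb E\|u\|^2\ge c\Delta_a^2m/\sqrt\kappa$. On the other hand, (4) gives

$$\mathbb E\|u\|^2\le14\kappa\Delta_b^2D\le56\kappa\Delta_a^2D(m/D)^{3/2}.$$

Hence $\kappa^{3/2}\ge c\sqrt{D/m}$, which is the claim. $\square$
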